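# A Short Proof of Asymptotic Normality for Scrambled Geometric Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Mukherjee [1], building on Loh [8], showed that scrambled geometric net quadrature based on $(0,m,s)$-nets is asymptotically normal for smooth integrands. We give a short, self-contained proof of their theorem and of the accompanying lower bound on the variance. Stein's method is replaced by one elementary count, which bounds all higher cumulants at once. The proof needs less smoothness, works in every base, and also covers digital $(t,m,s)$-nets with fixed $t>0$, such as those of Sobol'.

## 1. Introduction

Quasi-Monte Carlo rules are designed for the unit cube, but integrals in applications such as rendering often run over products of triangles or other shapes. For a product $\mathcal X^{1:s}=\prod_{j=1}^s\mathcal X^{(j)}$ of subsets of $\mathbb R^d$, Basu and Owen [2] use recursive splits to carry a scrambled net from the cube to the domain. From the resulting $n=b^m$ points they estimate

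$$\mu=\int_{\mathcal X^{1:s}}f(\mathbf x)\,d\mathbf x\qquad\text{by}\qquad\hat\mu=\frac1n\sum_{i=1}^nf(\mathbf x_i).$$

Here and below, volume is normalized to have total mass one. The estimate is unbiased, and for smooth $f$ its variance is $O(m^{s-1}n^{-1-2/d})$.

Normal confidence intervals require a limit theorem as well. Loh [8] proved one for scrambled $(0,m,s)$-nets in the cube, by a long analysis of an exchangeable pair in Stein's method. Basu and Mukherjee [1] extended it to geometric nets in two steps. They derived a matching lower bound on the variance from a lower bound on all the nonzero gain coefficients. They then adapted Loh's argument, relying on his Propositions 1–5 for the main estimates.

This paper shortens both steps. For the lower bound with $t=0$, we keep only terms whose gain coefficient is trivially one. For normality, we condition on the first $\lfloor\sqrt m\rfloor$ levels of the scramble and write the main part of the error as a sum of small terms. Most joint cumulants of these terms vanish. We bound the others by absolute values and count them. No estimate from [1], [2] or [8] is assumed. The only probabilistic tools are the basic properties of cumulants and the method of moments.

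Section 2 states the results. Sections 3 and 4 describe the nets and the multiresolution expansion. Section 5 proves the lower bound, Section 6 checks its hypothesis for intervals and triangles, and Section 7 proves normality. Section 8 is a brief discussion. The three lemmas are proved in the appendices.

We close the introduction with related work and the origin of the ideas used here. The multiresolution expansion and the gain coefficients are due to Owen [10]. Discarding the coarse levels in order to exploit the independence of the subtrees below them is Loh's idea [8]. Proving normality by counting nonzero joint cumulants follows Janson [6], and our count begins with the observation, familiar from Wigner's moment method [14], that every edge must be used twice. Blei and Janson [3] prove a related limit theorem for sparse Rademacher chaos. Normal limits are also known for sampling along a Hilbert curve [5] and for the discrepancy of digital sequences [7]. Linear scrambling behaves quite differently from the nested scrambling studied here [12]. The recent survey [11] records the central limit theorem for nested scrambling for $t=0$, and we know of no earlier proof for $t>0$.

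## 2. Main Results

Fix integers $b\ge2$, $s,d\ge1$ and $t\ge0$. For each large $m$, let $\hat\mu$ be computed from a scrambled geometric net whose underlying $(t,m,s)$-net in base $b$ is *homogeneous*. This class, defined in Section 3, contains every $(0,m,s)$-net and every digital $(t,m,s)$-net. The setting of [1] is $t=0$. Put

$$\sigma_{sgn}^2=\operatorname{Var}(\hat\mu),\qquad W=\frac{\hat\mu-\mu}{\sigma_{sgn}}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $m$ or on the choice of net.

### 2.1. Smooth functions on $\mathcal X^{1:s}$

We keep the standing assumptions of [1]. The domain is compact, has positive volume, and is *Sobol' extensible*. This means that it has an anchor point $\mathbf o$ such that, for every $\mathbf x$ in the domain, the axis-parallel rectangle with opposite corners $\mathbf o$ and $\mathbf x$ lies in the domain. Each factor $\mathcal X^{(j)}$ then has the same property. The recursive splits satisfy the sphericity condition (4) below.

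For $u\subseteq1{:}s=\{1,\dots,s\}$, let $\nabla^uf\in\bigotimes_{j\in u}\mathbb R^d$ be the array of mixed partial derivatives taken with respect to one coordinate of $\mathbf x_j$ for each $j\in u$.

**Definition 1.** The function $f$ is *smooth* if $\nabla^uf$ exists and is continuous on $\mathcal X^{1:s}$ for every $u\subseteq1{:}s$.

The class $\mathcal F_s$ of [1] consists of the functions for which every $\nabla^uf$ is Hölder continuous and has a nonzero integral. Each $f\in\mathcal F_s$ is therefore smooth and satisfies

$$\int_{\mathcal X^{1:s}}\|\nabla^{1:s}f(\mathbf x)\|^2\,d\mathbf x>0.\tag{1}$$

### 2.2. Lower Bound on Variance

The cells $\mathcal X_{j,w}$ of the $j$th split are indexed by finite words $w$ in the digits $\mathbb Z_b=\{0,\dots,b-1\}$. Write $|w|$ for the length of $w$ and $\mathbf g_{j,w}$ for the centroid of the cell. Let

$$A_{j,w}=\sum_{\delta\in\mathbb Z_b}(\mathbf g_{j,w\delta}-\mathbf g_{j,w})(\mathbf g_{j,w\delta}-\mathbf g_{j,w})^T,$$

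and let $\lambda_1(A_{j,w})$ be its smallest eigenvalue.

**Theorem 1.** *Let $f$ be smooth and satisfy (1). Suppose that, for some $\tilde c>0$, we have $\lambda_1(A_{j,w})\ge\tilde c\,b^{-2|w|/d}$ for all $j$ and $w$. Then there is $c>0$ such that*

$$\sigma_{sgn}^2\ge c\,\frac{m^{s-1}}{n^{1+2/d}}\qquad\text{for all large }m.\tag{2}$$

**Corollary 1.** *Let every factor be $[0,1]$, split into $b$ equal intervals. Alternatively, let $b=4$ and let every factor be $T^2=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$, split by joining the midpoints of the sides. Then (2) holds for every smooth $f$ satisfying (1).*

### 2.3. Asymptotic Normality

**Theorem 2.** *If $f$ is smooth and (2) holds, then $W\to\mathcal N(0,1)$ in distribution as $m\to\infty$.*

**Remark 1.** Taking $t=0$ and $f\in\mathcal F_s$ gives Theorems 1 and 2 of [1]. The condition $b\ge\max(s,d,2)$ imposed there is not needed.

**Remark 2.** By Corollary 1 and Theorem 2, the average of $f$ over the first $2^m$ points of a Sobol' sequence, after nested uniform scrambling, is asymptotically normal for every smooth $f$ on $[0,1]^s$ satisfying (1).

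## 3. Background on Scrambled Geometric Nets

We identify a number in $[0,1)$ with its sequence of base $b$ digits, an element of $\Omega=\mathbb Z_b^{\mathbb N}$. We give $\Omega$ the uniform product measure. The word formed by the first $k$ digits of $a$ is written $a|_k$. A word counts as a prefix of itself.

For words $\mathbf w=(w_1,\dots,w_s)$, the *box* $B(\mathbf w)\subseteq\Omega^s$ consists of the points whose $j$th coordinate begins with $w_j$ for every $j$. Its *level* is $\ell=(|w_1|,\dots,|w_s|)$. Its measure is $b^{-|\ell|}$, where $|\ell|$ is the sum of the entries of $\ell$.

**Definition 2.** Points $\mathbf a_1,\dots,\mathbf a_n\in\Omega^s$, with $n=b^m$, form a *$(t,m,s)$-net* if each box of measure $b^{t-m}$ contains $b^t$ of them. The net is *homogeneous* if, for each $\ell$, all occupied boxes of level $\ell$ contain the same number $N_\ell$ of points.

For a homogeneous net,

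$$N_\ell=b^{m-|\ell|}\ \text{ if }|\ell|\le m-t,\qquad 1\le N_\ell\le b^t\ \text{ otherwise}.\tag{3}$$

Every $(0,m,s)$-net is homogeneous, with $N_\ell=\max(1,b^{m-|\ell|})$. So is every digital net. Its digits are linear functions of an index in $\mathbb F_b^m$, so the indices in an occupied box form a coset of a subspace that depends only on the level.

The *nested uniform scramble* of Owen [9] uses independent uniform permutations $\pi_{j,w}$ of $\mathbb Z_b$, one for each coordinate $j$ and word $w$. It sends $\mathbf a_i$ to the point $\mathbf z_i$ with digits

$$z_{ijk}=\pi_{j,\,a_{ij}|_{k-1}}(a_{ijk}).$$

The scramble permutes the boxes of each level, so the $\mathbf z_i$ again form a $(t,m,s)$-net.

Let $\mathbb E_r$ denote expectation conditional on all $\pi_{j,w}$ with $|w|<r$, so that $\mathbb E_0=\mathbb E$. These permutations determine the box of level $(r,\dots,r)$ containing $\mathbf z_i$. Conditionally on them, $\mathbf z_i$ is uniform on that box.

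### 3.1. Geometric Transformation

A *recursive split* of $\mathcal X^{(j)}$ is a family of Borel cells $\mathcal X_{j,w}$, starting from $\mathcal X_{j,\varnothing}=\mathcal X^{(j)}$. Each cell is the union of its $b$ children $\mathcal X_{j,w\delta}$, which have equal volumes and overlap only in null sets. The *sphericity condition* is

$$\operatorname{diam}(\mathcal X_{j,w})\le Cb^{-|w|/d}.\tag{4}$$

For $z\in\Omega$, let $\phi_j(z)$ be the unique point common to the closures of the cells $\mathcal X_{j,z|_k}$, $k\ge0$. With $\phi=(\phi_1,\dots,\phi_s)$ acting coordinatewise, the *scrambled geometric net* is $\mathbf x_i=\phi(\mathbf z_i)$.

By (4), $\phi_j$ is continuous. It carries the uniform law on sequences beginning with $w$ to the uniform law on $\mathcal X_{j,w}$. Indeed, the means of a continuous function under the two laws differ by at most its largest oscillation on a cell of depth $k\ge|w|$, and this tends to zero as $k\to\infty$.

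## 4. Multiresolution for $\mathcal X^{1:s}$

### 4.1. The expansion

For functions on $\Omega^s$, let $P_{j,k}$ average over all digits of coordinate $j$ after the $k$th, and put $P_{j,-1}=0$. For $\kappa=(k_1,\dots,k_s)\in\mathbb N_0^s$, define

$$\nu_\kappa=\prod_{j=1}^s(P_{j,k_j}-P_{j,k_j-1})(f\circ\phi),\qquad\sigma_\kappa^2=\int_{\Omega^s}\nu_\kappa^2,\qquad S_\kappa=\sum_{i=1}^n\nu_\kappa(\mathbf z_i).$$

We have $\nu_{\mathbf 0}=\mu$. The sum of $\nu_\kappa$ over $\{0,\dots,k\}^s$ telescopes to $\prod_jP_{j,k}(f\circ\phi)$, which converges uniformly to $f\circ\phi$. Hence

$$\hat\mu-\mu=\frac1n\sum_{\kappa\ne\mathbf 0}S_\kappa.\tag{5}$$

The function $\nu_\kappa$ depends on coordinate $j$ only through its first $k_j$ digits. If $k_j\ge1$, its average over the last of these digits is zero. This gives the following property, which is used throughout.

> **Centering.** Let $k_j\ge1$ and $w=a_{ij}|_{k_j-1}$. Among the permutations of coordinate $j$, the variable $\nu_\kappa(\mathbf z_i)$ involves only those indexed by prefixes of $w$. Its average over $\pi_{j,w}$, with all other permutations fixed, is zero.

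### 4.2. Variance and gain coefficients

Fix $i$. Let $I_{j,k}(i')$ be the indicator that $a_{ij}|_k=a_{i'j}|_k$. With $u=\{j:k_j\ge1\}$, the *gain coefficient* is

$$\Gamma_\kappa=\sum_{i'=1}^n\prod_{j\in u}\frac{bI_{j,k_j}(i')-I_{j,k_j-1}(i')}{b-1}=\sum_{v\subseteq u}\frac{(-1)^{|v|}b^{|u|-|v|}}{(b-1)^{|u|}}\,N_{\kappa-\mathbf 1_v},\tag{6}$$

where $\mathbf 1_v$ is the indicator vector of $v$. The second form shows that $\Gamma_\kappa$ does not depend on $i$. The first gives $|\Gamma_\kappa|\le N_{\kappa-\mathbf 1_u}$. Substituting (3), we find

$$\begin{aligned}\Gamma_\kappa&=0&&\text{if }0<|\kappa|\le m-t,\\ |\Gamma_\kappa|&\le b^{s+t}&&\text{if }|\kappa|>m-t,\\ \Gamma_\kappa&=1&&\text{if }t=0\text{ and }|\kappa|\ge m+s.\end{aligned}\tag{7}$$

The next lemma is Owen's variance formula [10], together with a conditional version. It is proved in Appendix A.

**Lemma 1.** *We have $\mathbb E(S_\kappa S_{\kappa'})=0$ for $\kappa\ne\kappa'$, and $\mathbb E S_\kappa^2=n\Gamma_\kappa\sigma_\kappa^2$. Both identities also hold for $\mathbb E_r$, provided that $sr\le m-t$ and all entries of $\kappa$ and $\kappa'$ exceed $r$.*

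By (5) and (7), the variance is therefore the following sum of nonnegative terms:

$$\sigma_{sgn}^2=\frac1n\sum_{|\kappa|>m-t}\Gamma_\kappa\sigma_\kappa^2.\tag{8}$$

## 5. Proof of Theorem 1

### 5.1. Supporting Lemma

The derivatives of $f$ enter the proofs only through the following lemma, which is proved in Appendix B.2.

**Lemma 2.** *Let $f$ be smooth.*

*(i) For all $\kappa$, we have $\|\nu_\kappa\|_\infty\le Cb^{-|\kappa|/d}$.*

*(ii) Under the hypotheses of Theorem 1, there is $K$ such that $\sigma_\kappa^2\ge cb^{-2|\kappa|/d}$ whenever $\min_jk_j\ge K$.*

### 5.2. Completing the Proof of Theorem 1

First let $t=0$. For large $m$, there are at least $cm^{s-1}$ vectors $\kappa$ with $|\kappa|=m+s$ and $\min_jk_j\ge K$. Each has $\Gamma_\kappa=1$ and $\sigma_\kappa^2\ge cn^{-2/d}$. Keeping only these terms in (8) gives (2). This settles the case treated in [1].

For $t>0$ we use boxes slightly too numerous to be all occupied, in the spirit of Roth [13]. Put $\beta_\kappa=\prod_{j:k_j\ge1}(b^{k_j}-b^{k_j-1})$. Multiplying (6) by $\beta_\kappa$ turns its $j$th factor into $b^{k_j}I_{j,k_j}-b^{k_j-1}I_{j,k_j-1}$. The sum over $\kappa\le\ell$, in the coordinatewise order, therefore telescopes:

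$$\sum_{\kappa\le\ell}\beta_\kappa\Gamma_\kappa=b^{|\ell|}N_\ell.$$

Take $|\ell|=m+1$ and $\min_j\ell_j\ge K+t$. The right side is at least $bn$, and the term $\kappa=\mathbf 0$ equals $n$. By (7), the other nonzero terms have $|\kappa|>m-t$, so $\ell_j-t\le k_j\le\ell_j$ for all $j$.

For these $\kappa$, Lemma 2 gives $\sigma_\kappa^2\ge cn^{-2/d}$, and then Lemma 1 gives $\Gamma_\kappa\ge0$. Since $\beta_\kappa\le bn$, their gain coefficients sum to at least $(b-1)/b$. Together they contribute at least $cn^{-1-2/d}$ to (8). There are at least $cm^{s-1}$ choices of $\ell$, and each $\kappa$ is used for at most $(t+1)^s$ of them. This proves (2). ∎

## 6. Specific Domains

*Proof of Corollary 1.* Both domains are Sobol' extensible with anchor $\mathbf 0$. In both cases, a cell of depth $k$ and its children are the image of the whole factor and its children under a map $\mathbf x\mapsto\pm b^{-k/d}\mathbf x+\mathbf y$. Thus (4) holds, and $A_{j,w}=b^{-2|w|/d}A_{j,\varnothing}$. The centroids of the $b$ children affinely span $\mathbb R^d$, so $A_{j,\varnothing}$ is positive definite. Theorem 1 applies. ∎

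## 7. Cumulants and Proof of Theorem 2

The joint cumulant of bounded random variables $Y_1,\dots,Y_p$ is

$$\operatorname{cum}(Y_1,\dots,Y_p)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{Q\in\mathcal P}\mathbb E\prod_{q\in Q}Y_q,\tag{9}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$. We use three standard facts [4, 6].

- The joint cumulant is multilinear, and it vanishes if the variables split into two nonempty independent families.
- The $p$th moment of $Y$ is a universal polynomial in its first $p$ cumulants $\operatorname{cum}(Y,\dots,Y)$. The cumulants of $\mathcal N(0,1)$ are $0,1,0,0,\dots$.
- Convergence of all moments to those of $\mathcal N(0,1)$ implies convergence in distribution.

From now on, let

$$r=\lfloor\sqrt m\rfloor,\qquad L=\lfloor\log\log m\rfloor.$$

Then $r=o(m)$, while $b^r$ exceeds every power of $m$ eventually. Also $L\to\infty$, while $b^L=m^{o(1)}$. We take $m$ so large that $sr\le m-t$ and $L\ge s+t$.

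The following count is proved in Appendix B.1.

**Lemma 3.** *Fix $p\ge3$. Consider $p\times s$ arrays of words of length at least $r$, in which the total length of each row lies in $[m-L,m+L]$. At most*

$$n^{p/2}\,m^{ps/2-p+1+o(1)}$$

*of these arrays have both of the following properties.*

*(a) Every entry is a prefix of the entry in some other row of the same column.*

*(b) The graph on the rows is connected, where two rows are joined if their entries in some column share the first $r$ digits.*

*Proof of Theorem 2.*

**Step 1: truncation.** Define

$$\mathcal K=\{\kappa:\ m-t<|\kappa|\le m+L,\ \min_jk_j>r\},\qquad\tilde W=\frac1{n\sigma_{sgn}}\sum_{\kappa\in\mathcal K}S_\kappa.$$

By Lemma 1, Lemma 2(i), (7) and (2),

$$\mathbb E(W-\tilde W)^2\le C\sum_{h>-t}b^{-2h/d}\;\frac{\#\{\kappa\notin\mathcal K:|\kappa|=m+h\}}{m^{s-1}}.$$

The fraction is at most $(|h|+2)^{s-1}$. For fixed $h$ and large $m$, it counts only vectors with an entry at most $r$, so it is $O(r/m)$. Dominated convergence gives $\mathbb E(W-\tilde W)^2\to0$. It therefore suffices to prove that $\tilde W$ is asymptotically normal.

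**Step 2: the first two cumulants.** Condition on the permutations $\pi_{j,w}$ with $|w|<r$. All cumulants below are taken under this conditional law, and all bounds are uniform in the values of these permutations. Centering and Lemma 1 give

$$\mathbb E_r\tilde W=0,\qquad\mathbb E_r\tilde W^2=\mathbb E\tilde W^2\to1.$$

**Step 3: the higher cumulants.** For each row of words $\mathbf w=(w_1,\dots,w_s)$ such that $\kappa=(|w_1|+1,\dots,|w_s|+1)$ belongs to $\mathcal K$, put

$$Y_{\mathbf w}=\frac1{n\sigma_{sgn}}\sum_{i:\ \mathbf a_i\in B(\mathbf w)}\nu_\kappa(\mathbf z_i).$$

Then $\tilde W=\sum_{\mathbf w}Y_{\mathbf w}$. Each $w_j$ has length at least $r$, and the total length of $\mathbf w$ lies in $[m-L,m+L]$. By (3), the box $B(\mathbf w)$ holds at most $b^{s+t}$ points. Lemma 2(i) and (2) therefore give

$$|Y_{\mathbf w}|\le\frac{Cn^{-1/d}}{n\sigma_{sgn}}\le C(nm^{s-1})^{-1/2}.\tag{10}$$

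Fix $p\ge3$. The $p$th cumulant of $\tilde W$ is the sum of $\operatorname{cum}(Y_{\mathbf w_1},\dots,Y_{\mathbf w_p})$ over all arrays $(w_{qj})$ with rows $\mathbf w_1,\dots,\mathbf w_p$ of this kind. Only arrays satisfying (a) and (b) contribute, for the following reasons.

- Suppose (a) fails at the entry $w_{qj}$. Then $\pi_{j,w_{qj}}$ enters only the $q$th variable. By centering, in every term of (9) the factor containing that variable is zero.
- Suppose (b) fails. The permutations that enter $Y_{\mathbf w}$ and are still random are indexed by prefixes of the $w_j$ of length at least $r$. Different components of the graph thus involve disjoint sets of these permutations. They are conditionally independent, so the cumulant is zero.

By (9) and (10), each remaining joint cumulant is at most $C_p(nm^{s-1})^{-p/2}$ in absolute value. By Lemma 3, the $p$th cumulant of $\tilde W$ has absolute value at most

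$$C_p(nm^{s-1})^{-p/2}\cdot n^{p/2}m^{ps/2-p+1+o(1)}=m^{1-p/2+o(1)}\longrightarrow0.$$

Steps 2 and 3 show that each conditional moment of $\tilde W$ converges uniformly to the corresponding moment of $\mathcal N(0,1)$. Taking expectations gives the same limits for the unconditional moments. Hence $\tilde W\to\mathcal N(0,1)$ in distribution, and Step 1 completes the proof. ∎

## 8. Discussion

The proof of normality uses $f$ only through the bound on $\|\nu_\kappa\|_\infty$ and the lower bound (2). The higher cumulants are controlled simply because a box of measure about $1/n$ holds boundedly many points. Homogeneity serves to make the conditional variance in Step 2 nonrandom. We make no claim for inhomogeneous nets with $t>0$.

As in [1] and [8], no rate of convergence is obtained for $W$. Those papers do obtain a rate for their truncated statistic as an intermediate step, which the method of moments bypasses. A Berry–Esseen bound for $W$ itself would be a natural next question.

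## Appendix A. Variance and Gain Coefficients

*Proof of Lemma 1.* We treat both versions together, taking $r=0$ for the unconditional one. Every permutation that we average over below is indexed by a word of length at least $r$, so it is still random under $\mathbb E_r$.

Suppose $\kappa\ne\kappa'$, say $k_j>k_j'$. The permutation $\pi_{j,w}$ with $w=a_{ij}|_{k_j-1}$ does not enter $\nu_{\kappa'}(\mathbf z_{i'})$ for any $i'$. Centering gives $\mathbb E_r[\nu_\kappa(\mathbf z_i)\nu_{\kappa'}(\mathbf z_{i'})]=0$, which proves the first identity.

Now let $\kappa'=\kappa$ and $u=\{j:k_j\ge1\}$. The same argument gives zero unless $a_{ij}|_{k_j-1}=a_{i'j}|_{k_j-1}$ for all $j\in u$. In that case, let $J$ be the set of $j\in u$ for which the $k_j$th digits differ.

Condition further on $\mathbf z_i$. For $j\in J$, the $k_j$th digits of $z_{i'j}$ are independent, and each is uniform on the $b-1$ values not taken by the corresponding digit of $z_{ij}$. All other digits on which $\nu_\kappa$ depends agree with those of $\mathbf z_i$. Since $\nu_\kappa$ sums to zero over the $k_j$th digit of coordinate $j$, averaging over that digit multiplies it by $-1/(b-1)$. Hence

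$$\mathbb E_r[\nu_\kappa(\mathbf z_i)\nu_\kappa(\mathbf z_{i'})]=\Big(\frac{-1}{b-1}\Big)^{|J|}\,\mathbb E_r[\nu_\kappa(\mathbf z_i)^2].$$

In every case, the multiplier is the term indexed by $i'$ in (6). Summing over $i'$ and then over $i$,

$$\mathbb E_rS_\kappa^2=\Gamma_\kappa\sum_{i=1}^n\mathbb E_r[\nu_\kappa(\mathbf z_i)^2].$$

Each $\mathbf z_i$ is conditionally uniform on a box of level $(r,\dots,r)$. Since $sr\le m-t$, each such box occurs for exactly $nb^{-sr}$ indices $i$. The last sum is therefore $n\sigma_\kappa^2$. ∎

## Appendix B. Proof of Technical Lemmas

### B.1. Supporting lemma for Theorem 2

*Proof of Lemma 3.* The total length of an array is at most $M=p(m+L)$, and $b^{M/2}=n^{p/2}m^{o(1)}$. We divide the arrays satisfying (a) and (b) into two classes.

*Case 1: three entries of some column share their first $r$ digits.* Count the distinct nonempty prefixes of the entries in each column, and let $e$ be the sum of these counts over the columns. An entry $w$ has $|w|$ nonempty prefixes. By (a), each prefix belongs to at least two entries of its column, and in the present case at least $r$ prefixes belong to three or more. Hence

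$$2e+r\le M.$$

The *shape* of an array records the length of each entry and the length of the longest common prefix of each pair of entries in the same column. There are $m^{O(1)}$ shapes. The shape determines which prefixes coincide, so the array is determined by its shape and the last digit of each of its $e$ prefixes. This class therefore has at most

$$m^{O(1)}b^{(M-r)/2}=n^{p/2}\,m^{O(1)}\,b^{-r/2}$$

members. This is below the claimed bound, because $b^{-r/2}$ decays faster than any power of $m$.

*Case 2: no three entries of a column share their first $r$ digits.* By (a), the first $r$ digits divide the entries of each column into pairs. Again by (a), each member of a pair is a prefix of the other, so the two are equal.

There are $O(1)$ ways to choose these pairings. Regard each pair as an edge between its two rows, labelled by the common word. This gives a multigraph with $p$ vertices and $ps/2$ edges, which is connected by (b). Fix a spanning tree of it.

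Choose the word lengths on the $ps/2-(p-1)$ edges outside the tree, and choose the total length of each row. This can be done in at most

$$(m+L+1)^{ps/2-p+1}(2L+1)^p=m^{ps/2-p+1+o(1)}$$

ways. These choices determine the word lengths on the tree. Indeed, the row total at a leaf determines the length on its one tree edge, after which we remove the leaf and repeat.

Finally, the words on the edges have total length at most $M/2$, so their digits can be chosen in at most $b^{M/2}=n^{p/2}m^{o(1)}$ ways. Multiplying the counts gives the claimed bound. ∎

### B.2. Supporting lemma for Theorem 1

*Proof of Lemma 2.* We first show that any $\mathbf y,\mathbf x\in\mathcal X^{(j)}$ are joined inside $\mathcal X^{(j)}$ by an axis-parallel path of length $\|\mathbf x-\mathbf y\|_1$. Take the coordinatewise median of $\mathbf x$, $\mathbf y$ and the anchor. It lies in the rectangle spanned by any two of these three points. Moving one coordinate at a time from $\mathbf y$ to the median, and then from the median to $\mathbf x$, gives the required path.

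(i) Fix $\kappa$ and $\mathbf z\in\Omega^s$, and let $u=\{j:k_j\ge1\}$. For each $j$, let $X_j$ be uniform on the cell $\mathcal X_{j,z_j|_{k_j}}$. For $j\in u$, let $X_j'$ be uniform on the parent of that cell. Take all these variables independent, and let $\gamma_j$ be the path just described from $X_j'$ to $X_j$. By (4), its length is at most $Cb^{-k_j/d}$.

Expand the product defining $\nu_\kappa$, and apply the fundamental theorem of calculus along each path. Writing $-v$ for the complement of $v$ in $1{:}s$, we obtain

$$\nu_\kappa(\mathbf z)=\mathbb E\sum_{v\subseteq u}(-1)^{|v|}f(X_v',X_{-v})=\mathbb E\int_{\prod_{j\in u}\gamma_j}\Big\langle\nabla^uf(\xi_u,X_{-u}),\ \bigotimes_{j\in u}d\xi_j\Big\rangle.\tag{11}$$

The derivative is bounded, and the product of the path lengths is at most $Cb^{-|\kappa|/d}$. This proves (i).

(ii) Let $\min_jk_j\to\infty$, so that $u=1{:}s$. Write $z_j|_{k_j}=w_j\delta_j$, where $\delta_j$ is a single digit. For each $\mathbf w$, let $G_{\mathbf w}$ be the value of $\nabla^{1:s}f$ at a fixed point of $\prod_j\mathcal X_{j,w_j}$.

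By (4) and uniform continuity, replacing the derivative in (11) by $G_{\mathbf w}$ causes an error $o(b^{-|\kappa|/d})$, uniformly in $\mathbf z$. The integrals $\int_{\gamma_j}d\xi_j=X_j-X_j'$ are independent, with means $\mathbf g_{j,w_j\delta_j}-\mathbf g_{j,w_j}$. Thus

$$\nu_\kappa(\mathbf z)=\Big\langle G_{\mathbf w},\ \bigotimes_{j=1}^s(\mathbf g_{j,w_j\delta_j}-\mathbf g_{j,w_j})\Big\rangle+o(b^{-|\kappa|/d}).$$

Averaging the square of the main term over $\delta_1,\dots,\delta_s$ gives

$$b^{-s}\,G_{\mathbf w}^T\Big(\bigotimes_{j=1}^sA_{j,w_j}\Big)G_{\mathbf w}\ \ge\ (\tilde c/b)^s\,b^{-2|\kappa|/d}\,\|G_{\mathbf w}\|^2,$$

because the eigenvalues of a tensor product are the products of the eigenvalues of its factors. The average of $\|G_{\mathbf w}\|^2$ over $\mathbf w$ is a Riemann sum converging to the positive integral in (1). The triangle inequality in $L^2(\Omega^s)$ now gives $\sigma_\kappa\ge(c-o(1))\,b^{-|\kappa|/d}$, which proves (ii). ∎
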